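# How Many Passes Does a Private Gradient Need? Tight Bounds for Randomized Clipping

Claude

*Autonomous unpublished manuscript*

Randomized clipping makes DP-SGD cheap by estimating per-sample gradient norms from a few random probes. It gives up the Rényi (RDP) and concentrated (zCDP) guarantees of exact clipping. We determine what it costs to recover them. Consider any algorithm that accesses a batch of $B$ gradients through $r$ backward passes and $k$ Jacobian-vector products. Under RDP of a fixed order, with $r,k\gtrsim\log B$, the least achievable noise is $\tilde\Theta(1+\sqrt{B/(rk)})$, and a new guarded form of randomized clipping attains it. Under zCDP the least noise is $\tilde\Theta(1+B/(r+\sqrt k))$, so the better of microbatching and zeroth-order training is optimal. Matching the Gaussian mechanism therefore takes $\tilde\Theta(\sqrt B)$ passes under RDP and $\Theta(B)$ under zCDP, although logarithmically many suffice under approximate DP. We also find the optimal RDP noise for the matrix-vector probes used by Hutchinson-type estimators.

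## 1 Introduction

DP-SGD (Abadi et al., 2016) clips each per-sample gradient, sums the results and adds Gaussian noise. This one step satisfies approximate DP, RDP, zCDP and Gaussian DP simultaneously. The choice among these definitions is therefore usually treated as a matter of accounting.

Clipping is the expensive part, because a backward pass returns only a weighted sum of gradients. DP-SGD-JL (Bu et al., 2021) estimates the individual norms from random projections. DP-SGD-RC (Ullah et al., 2026) brings this idea to long-context language models through stochastic trace estimation.

An estimated norm can be far too small. Ullah et al. show that, as a result, clipping with Gaussian projections has infinite Rényi divergence at every order above one. Their argument concerns one estimator and one noise distribution. It leaves open whether a better algorithm can keep both the efficiency and the guarantees. We answer this question for all algorithms built from these differentiation primitives, allowing arbitrary adaptivity and arbitrary noise.

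### 1.1 Contributions

**Guarded randomized clipping.** We add a guard that compares the gradients of random microbatches. With $O(\sqrt B\log B)$ passes, the resulting step is RDP with noise arbitrarily close to that of exact clipping. On every input, the guard changes the update with probability $O(B^{-3})$.

**Lower bound for RDP.** The resulting trade-off between passes and noise is optimal up to logarithmic factors, for both Jacobian-vector products and matrix-vector probes.

**Lower bound for zCDP.** Against $r$ backward passes, $r+1$ records can change the apparent mean of the entire batch. Consequently, constant noise under zCDP requires $\Omega(B)$ passes, as many as computing every per-sample gradient.

**Table 1.** Optimal noise, and total passes needed to come within a constant factor of exact clipping. RDP and zCDP parameters are fixed. Theorem 1 gives the ranges of $r$, $k$ and the dimension.

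| Guarantee | Optimal noise | Passes | Source |
|---|---|---|---|
| $(\varepsilon,\delta)$-DP | – | $O(\log(B/\delta))$ | DP-SGD-JL |
| RDP | $\tilde\Theta(1+\sqrt{B/(rk)})$ | $\tilde\Theta(\sqrt B)$ | this work |
| zCDP, Gaussian DP | $\tilde\Theta(1+B/(r+\sqrt k))$ | $\Theta(B)$ | this work (lower bound) |

## 2 Related Work

Fast gradient clipping (Lee and Kifer, 2021) and ghost clipping (Li et al., 2021) compute exact norms from the internals of each layer. They fall outside our model. Two black-box methods also bound sensitivity with certainty: microbatch clipping (McMahan et al., 2018; Ponomareva et al., 2023) and zeroth-order training (Tang et al., 2024; L. Zhang et al., 2024). They supply our zCDP upper bounds.

**Comparison with DP-SGD-JL and DP-SGD-RC.** Bu et al. (2021), Ullah et al. (2026) and R. Zhang (2026) develop accountants for particular norm estimators, and obtain $(\varepsilon,\delta)$ guarantees. The purification method of Lin et al. (2025) removes $\delta$, but requires $\log(1/\delta)$ comparable to the dimension. Our vector algorithm uses a number of passes independent of the dimension.

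**Private aggregation.** The guard draws on sample-and-aggregate (Nissim et al., 2007) and propose-test-release (Dwork and Lei, 2009; Wang et al., 2022). Pairwise closeness tests appear in Tsfadia et al. (2022) and Asi and Liu (2024). Zhao et al. (2024) aggregate with an M-estimator, and Minsker (2018) uses spectral influence functions. Bun et al. (2018) showed that bounded Rényi orders permit doubly exponential tails. Our contribution is to combine such a guard with random probes so that their gains multiply.

**Query lower bounds.** Jiang et al. (2021) hide a rank-one spike from nonadaptive trace estimators. Likelihood ratios for adaptive queries to Gaussian matrices appear in Simchowitz et al. (2018). We combine these ideas with packing arguments (Hardt and Talwar, 2010; Bun and Steinke, 2016). Menart and Nikolov (2025) bound the number of per-sample gradients needed for private optimization of Lipschitz losses. In their model clipping is free.

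## 3 Preliminaries

A batch is $X=(g_1,\dots,g_B)$ with $g_i\in\mathbb R^D$, and $S(X)=\sum_i g_i$. Two batches are *neighbors* if one is obtained from the other by setting one gradient to zero. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{clip}_t(x)=x\min\{1,t/\|x\|\}$.

**Definition 1 (RDP and zCDP; Mironov, 2017; Bun and Steinke, 2016).** Let $M_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha}$ for $\alpha>1$. An algorithm is $(\alpha,\varepsilon)$-RDP if $M_\alpha(P\|Q)\le e^{(\alpha-1)\varepsilon}$ whenever $P,Q$ are its output laws on neighbors. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

Gaussian DP (Dong et al., 2022) implies zCDP. Privacy must hold for all batches, including those with long gradients. This requirement is the reason for clipping.

**Definition 2 (Passes).** A *backward pass* takes $u\in\mathbb R^B$ and returns $\sum_i u_ig_i$. A *forward probe*, or Jacobian-vector product, takes $v\in\mathbb R^D$ and returns $(\langle g_i,v\rangle)_{i\le B}$. An $(r,k)$-algorithm adaptively makes at most $r$ backward passes and $k$ forward probes. We count $r+k$ passes in total.

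Thus $r$ counts the gradient vectors that are materialized, however many examples contribute to each. Randomness and other computation are unrestricted.

**Definition 3 (Noise level).** A batch is *bounded* if every $\|g_i\|\le1$. An algorithm with output $y$ has noise level at most $\sigma$ if
$$\mathbb E\langle y-S(X),v\rangle^2\le\sigma^2$$
for every bounded $X$ and every unit vector $v$.

For exact clipping, this is the usual noise multiplier.

**Matrix probes.** For a linear layer, $g_i\in\mathbb R^{d\times p}$. A *matrix probe* returns one product $g_iv_i$ or $g_i^\top v_i$ for each $i$. It is *shared* if the side and the vector are the same for all $i$. The Hutch and Hutch$^{++}$ routines of DP-SGD-RC consist of matrix probes.

## 4 Proposed Method

Randomized clipping lets a long gradient through with probability $e^{-\Omega(k)}$. A Rényi moment tolerates this event if the resulting shift is $O(\sigma\sqrt k)$. The guard therefore needs only a crude sensitivity bound. Sums over $r$ random microbatches normally lie within $\tilde O(\sqrt{B/r})$ of one another, which provides such a bound.

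We treat both kinds of probe together. In the *vector case*, view $g_i$ as a $1\times D$ matrix and set $L=\log B$ and $\nu=1$. In the *matrix case*, set $L=\log(Bdp)$ and $\nu=k^{-1/2}$. For $\eta\in(0,1]$ and a large absolute constant $C_1$, let
$$\kappa=\frac{\eta}{12},\qquad \gamma=\frac{\eta}{5\alpha},\qquad \tau=5+C_1\nu L\sqrt{B/r}.$$

Let $\phi$ act on a matrix by replacing each positive singular value $t$ with $\min\{t,\tau^2/t\}$. Call $\mu$ a *center* of $T_1,\dots,T_r$ if
$$\sum_j\phi(T_j-\mu)=0$$
and $\|T_j-\mu\|_{\rm op}\le\tau$ for all but at most $\kappa r$ indices $j$.

**Algorithm 1: Guarded randomized clipping**

1. Draw a standard Gaussian $\Omega\in\mathbb R^{p\times k}$ and compute $R_i=\|g_i\Omega\|/\sqrt k$ with $k$ probes. Define, implicitly, $x_i=g_i\min\{1,(1+\eta)/R_i\}$.
2. In the vector case, set $P_i=0$. In the matrix case, let $P_i$ project onto the column span of $g_i\Omega$, and compute $P_ix_i$ with $k$ more probes.
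3. Assign the examples independently and uniformly to microbatches $G_1,\dots,G_r$. Compute $T_j=\sum_{i\in G_j}(I-P_i)x_i$ with $r$ backward passes.
4. Set $F=r^{-1}\,\#\{j<l:\|T_j-T_l\|_{\rm op}>\tau/4\}$.
5. If $F\le\kappa r/2$, let $\mu$ be the center of the $T_j$. Otherwise let $\mu=0$. Set
$$\hat S=\operatorname{clip}_{4B}\Big(r\mu+\sum_i\operatorname{clip}_4(P_ix_i)\Big).$$
6. Draw a bit $b$ with $\Pr[b=1]=\exp(-B^{-3}e^{\gamma F})$.
7. Output $y=b\hat S+\mathcal N(0,\sigma^2I)$.

The center in Step 5 is unique and is found by iterating a contraction (Lemma 8).

## 5 Privacy Analysis and Lower Bounds

In the two main theorems, $\alpha>1$ and $\varepsilon,\rho>0$ are fixed, $c$ and $C$ depend only on them, and $B\ge C$. We write $\sigma^*$ for the infimal noise level under the stated constraints.

**Theorem 1 (Forward probes).** Let $1\le r\le B$, $1\le k\le B^2$ and $D\ge B^3$.

1. For $(\alpha,\varepsilon)$-RDP $(r,k)$-algorithms,
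$$c\Big(1+\sqrt{\tfrac{B}{rk\log B}}\Big)\le\sigma^*\le C\Big(1+\log B\sqrt{\tfrac B{rk}}\Big),$$
where the upper bound requires $r,k\ge C\log B$.
2. For $\rho$-zCDP $(r,k)$-algorithms,
$$\frac{cB}{r+\sqrt{(r+k)\log B}}\le\sigma^*\le C\min\Big\{\frac Br,\ \frac B{\sqrt k}+\sqrt{\log B}\Big\}.$$
The same bounds hold for Gaussian DP.

**Theorem 2 (Matrix probes).** Let $1\le r,k\le B$, $\min\{d,p\}\ge B^2$ and $L=\log(Bdp)$. For $(\alpha,\varepsilon)$-RDP algorithms with $r$ backward passes and $k$ matrix probes,
$$c\Big(1+\frac{\sqrt{B/r}}{k\log B}\Big)\le\sigma^*\le C\Big(1+\frac{L\sqrt{B/r}}{k}\Big),$$
where the upper bound requires $r,k\ge CL$. For $\rho$-zCDP algorithms with shared probes, $\sigma^*\ge cB/(r+k\log B)$.

DP-SGD-RC has $r\le2$. Hence no choice of a $k$-probe norm estimator and a noise distribution can make it RDP with noise below $c\sqrt B/(k\log B)$.

The theorems follow from the three propositions below. Full proofs are in Appendix B.

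### 5.1 Privacy Analysis

**Proposition 3.** There is $C=C(\alpha,\eta)$ with the following property. Suppose that $B\ge C$, $CL\le r\le B$, $k\ge CL$ and
$$\sigma\ge\max\{\eta,\ C\nu L\sqrt{B/(rk)}\}.$$

1. Algorithm 1 is $\big(\alpha,\ \alpha\Delta_0^2/(2\sigma^2)+2\eta\big)$-RDP. Here $\Delta_0=(1+\eta)^3$ in the vector case and $\Delta_0=12$ in the matrix case.
2. On every batch, $b\hat S=\sum_ix_i$ with probability $1-O(B^{-3})$.
3. The noise level is at most $\sqrt{\sigma^2+O(1/B)}$.

In the vector case, the first bound tends to the Gaussian mechanism's value $\alpha/(2\sigma^2)$ as $\eta\to0$.

**Proof Sketch.** If $F$ is large, the bit $b$ suppresses the data except with doubly exponentially small probability. If $F$ is small, removing a record $x$ moves $r\mu$ by at most $(1+\eta)\|x\|$. Moreover, each singular direction of $x$ contributes at most $O(\tau^2)$ to the squared shift. Each large singular direction escapes the probes with probability $e^{-\Omega(k)}$, so $\sigma^2\gtrsim\tau^2/k$ suffices.

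### 5.2 Lower Bounds

Write $\beta=1-1/\alpha$. The constants in the next two propositions are absolute.

**Proposition 4 (One hidden record).** Consider an $(\alpha,\varepsilon)$-RDP algorithm for batches of size $B\ge2$ in $\mathbb R^n$. Suppose it makes $r<B$ backward passes and at most $K$ scalar linear measurements of each gradient. The measurements may differ between gradients. If $n\ge C((K+1)\log B+\varepsilon)/\beta$, then on some bounded batch
$$\Pr\Big[\|y-S\|>c\sqrt{\beta B/(r+1)}\Big]>\tfrac12.$$

**Proof Sketch.** Add a spike of norm about $\sqrt{B/r}$ to one gradient of a Gaussian batch. The other gradients mask it in the backward passes, and the probes miss it with probability $B^{-O(K)}$. An accurate algorithm then reveals its direction, which is exponentially unlikely when the record is absent.

**Proposition 5 (Impersonating the batch).** Let $B\ge1024$ and $n\ge C\log B$. Suppose an $(\alpha,\varepsilon)$-RDP $(r,k)$-algorithm satisfies $\Pr[\|y-S\|\le B/64]\ge1/2$ on every bounded batch in $\mathbb R^n$. Then
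$$n\beta^{r+1}\le(r+1)\varepsilon+C(r+k+1)\log(Bn).$$

**Proof Sketch.** Take a batch with common mean $\xi$, and add an independent vector $w$ to every gradient. By Carathéodory's theorem, altering $r+1$ records cancels $w$ from all $r$ backward passes. If the forward probes also miss $w$, the algorithm outputs $\xi$. Without those records, the batch reveals only $\xi+w$, which does not determine $\xi$.

For zCDP, take $\alpha=2r+2$, so that $\beta^{r+1}\ge1/2$. This gives
$$n\le4\rho(r+1)^2+C(r+k+1)\log(Bn).\tag{1}$$
For fixed $\alpha$, Proposition 5 also shows that the upper bound in Theorem 1(1) needs $r=\Omega(\log B)$.

The same bound applies to entire training runs.

**Corollary 6.** Let $\ell(\theta;g)=\frac12\|\theta\|^2-\langle\theta,g\rangle$ on $\mathbb R^D$, with $B\ge C$ records and $D\ge\log^2B$. Suppose a $\rho$-zCDP learner reaches excess empirical risk at most $2^{-13}$ with probability at least $1/2$ on every bounded dataset. If it uses $N$ batch loss evaluations, forward probes and backward passes in total, then $N+1=\Omega_\rho(\sqrt D)$.

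*Proof.* Each such operation, at any $\theta$, is simulated by one query from Definition 2. The excess risk equals $\frac12\|\theta-S/B\|^2$. Apply (1) with $y=B\theta$ and $n=D$. ∎

## 6 Conclusion

With black-box gradient access, the privacy definition determines the cost of clipping. RDP needs about $\sqrt B$ passes, and zCDP needs a constant fraction of $B$. Three questions remain.

1. **Growing Rényi order.** Our bounds are tight for fixed $\alpha$ and for zCDP. We have not determined the transition between them.
2. **Unshared probes under zCDP.** Proposition 5 uses shared probes. For unshared probes, our only lower bound is the one inherited from RDP.
3. **Practical cost.** Algorithm 1 stores $r$ microbatch gradients and compares all pairs. We have neither optimized its constants nor run experiments.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
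- H. Asi and D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS, 2024.
- Z. Bu, S. Gopi, J. Kulkarni, Y. T. Lee, H. Shen and U. Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. NeurIPS, 2021.
- M. Bun, C. Dwork, G. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. JRSS B, 2022.
- C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- S. Jiang, H. Pham, D. Woodruff and Q. Zhang. Optimal sketching for trace estimation. NeurIPS, 2021.
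- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- J. Lee and D. Kifer. Scaling up differentially private deep learning with fast per-example gradient clipping. PoPETs, 2021.
- X. Li, F. Tramèr, P. Liang and T. Hashimoto. Large language models can be strong differentially private learners. arXiv:2110.05679, 2021.
- Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- H. B. McMahan et al. A general approach to adding differential privacy to iterative training procedures. arXiv:1812.06210, 2018.
- M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Annals of Statistics, 2018.
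- I. Mironov. Rényi differential privacy. CSF, 2017.
- K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- N. Ponomareva et al. How to DP-fy ML. arXiv:2303.00654, 2023.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- X. Tang, A. Panda, M. Nasr, S. Mahloujifar and P. Mittal. Private fine-tuning of large language models with zeroth-order optimization. arXiv:2401.04343, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.
- E. Ullah, S. A. Aketi, D. Gupta, H. Zhang and M. Razaviyayn. Efficient DP-SGD for LLMs with randomized clipping. ICML, 2026. arXiv:2605.24879.
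- J. T. Wang et al. Rényi differential privacy of propose-test-release and applications to private and robust machine learning. arXiv:2209.07716, 2022.
- L. Zhang, B. Li, K. Thekumparampil, S. Oh and N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.
- R. Zhang. When is rank one worst for randomized gradient clipping? arXiv:2612.24559, 2026.
- P. Zhao et al. A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS, 2024.

## A Additional Preliminaries

### A.1 Differential Privacy

The moment $M_\alpha$ is jointly convex and does not increase under post-processing. For Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$, it equals $\exp(\alpha(\alpha-1)\Delta^2/(2\sigma^2))$.

RDP gives $P(E)\le(e^\varepsilon Q(E))^\beta$ for neighbors (Mironov, 2017, Proposition 10). For batches at most $m$ steps apart, iteration gives
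$$P(E)\le e^{m\varepsilon}Q(E)^{\beta^m}.\tag{2}$$
By concavity, both inequalities remain valid after averaging over a random choice of the batches and the event.

### A.2 Concentration

**(F1)** For $w\sim\mathcal N(0,I_n)$, we have $\Pr[\|w\|>2\sqrt n]\le e^{-n/2}$. In Algorithm 1, $\Pr[R_i>(1+\eta)\|g_i\|]\le e^{-k\eta^2/2}$. Both follow from Gaussian concentration for Lipschitz functions.

**(F2)** For every $x$ and $t>0$, we have $\Pr[\|w-x\|\le t\sqrt n]\le(\sqrt e\,t)^n$. To see this, multiply the maximal density by the volume of the ball.

**(F3)** If $P_V$ projects onto a subspace of dimension at most $K$ and $0<t\le1$, then $\Pr[\|P_Vw\|^2\le Kt^2]\ge(t/3)^K$. It suffices that each coordinate in $V$ lie in $[-t,t]$.

**(F4)** For independent $V_l\sim\chi_k^2/k$ and $a_l\ge0$,
$$\Pr\Big[\sum_la_lV_l\le\sum_la_l-t\Big]\le\exp\Big(-\frac{kt^2}{4\sum_la_l^2}\Big)$$
for all $t\ge0$ (Laurent and Massart, 2000, Lemma 1).

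**(F5)** Let $Y_i$ be independent centered $d\times p$ matrices with $\|Y_i\|_{\rm op}\le K$ and $\sum_i\mathbb E\|Y_i\|_{\rm op}^2\le v$. Then
$$\Pr\Big[\Big\|\sum_iY_i\Big\|_{\rm op}\ge t\Big]\le(d+p)\exp\Big(-\frac{t^2/2}{v+Kt/3}\Big)$$
for all $t\ge0$ (Tropp, 2012, Theorem 1.6).

**(F6)** Let $P$ project onto the column span of $g\Omega$, where $\Omega$ has $k\ge8$ standard Gaussian columns. Then $\|(I-P)g\|_{\rm op}\le C_0\|g\|/\sqrt k$ with probability at least $1-6e^{-k/2}$, for an absolute constant $C_0\ge1$. This is Corollary 10.9 of Halko et al. (2011) with target rank $\lfloor k/2\rfloor$, using that the $l$-th singular value satisfies $s_l(g)\le\|g\|/\sqrt l$.

## B Theory

### B.1 Key Lemmas for Proposition 3

Define the truncated squared norm
$$N(x)=\sum_l\min\{s_l(x)^2,\tau^2\}.$$
Note that $\|\phi(A)\|_{\rm op}\le\tau$ always, and that $\phi(A)=A$ when $\|A\|_{\rm op}\le\tau$.

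**Lemma 7 (Influence).** For all matrices $A$ and $x$,
$$\|\phi(A+x)-\phi(A)\|\le\min\{\|x\|,\ 7\sqrt{N(x)}\}.$$

*Proof.* By scaling, assume $\tau=1$. Let $f$ be the odd extension of $t\mapsto\min\{t,1/t\}$, and let
$$H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Then $f(H(A))=H(\phi(A))$ and $\|H(A)\|=\sqrt2\|A\|$.

For symmetric $H,H'$ with orthonormal eigenpairs $(t_i,\psi_i)$ and $(t'_j,\psi'_j)$, and any scalar function $h$,
$$\|h(H)-h(H')\|^2=\sum_{i,j}|h(t_i)-h(t'_j)|^2\langle\psi_i,\psi'_j\rangle^2.\tag{3}$$
Take $H=H(A)$ and $H'=H(A+x)$. Since $f$ is 1-Lipschitz, (3) gives the bound $\|x\|$.

For the second bound, let $h(t)=1/(t+\mathrm i)$, so that $|h(\tan a)-h(\tan a')|=|\sin(a-a')|$. The function $a\mapsto f(\tan a)$ extends to a $\pi$-periodic, 2-Lipschitz function. Hence
$$|f(t)-f(t')|\le\pi|h(t)-h(t')|.$$
If $x$ has rank $q$, then
$$h(H)-h(H')=h(H)(H'-H)h(H')$$
has rank at most $2q$ and operator norm at most 2. By (3), $\|\phi(A+x)-\phi(A)\|\le2\pi\sqrt q$.

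For general $x$, separate the $q$ singular values above 1 from the remainder $x'$. Then $N(x)=q+\|x'\|^2$. The triangle inequality and Cauchy–Schwarz bound the change by $2\pi\sqrt q+\|x'\|\le7\sqrt{N(x)}$. ∎

**Lemma 8 (Centers).** Suppose $r\ge1/\kappa$. If $F\le\kappa r/2$, a center exists. If $T'$ is obtained from $T$ by adding $x$ to one entry, and $\mu,\mu'$ are centers of $T,T'$, then
$$r\|\mu-\mu'\|\le(1+\eta)\min\{\|x\|,\ 7\sqrt{N(x)}\}.$$
In particular, centers are unique.

*Proof.* On average, an entry is farther than $\tau/4$ in operator norm from $2F$ other entries. So there are an entry $A$ and a set $J$ of at least $(1-\kappa)r$ indices with $\|T_j-A\|_{\rm op}\le\tau/4$ for $j\in J$.

On the ball $\|\mu-A\|_{\rm op}\le3\tau/4$, consider
$$\Psi(\mu)=\frac1r\sum_j\big(\mu+\phi(T_j-\mu)\big).$$
Each term with $j\in J$ equals $T_j$. Therefore
$$\|\Psi(\mu)-A\|_{\rm op}\le\tau/4+7\kappa\tau/4\le3\tau/4.$$
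By Lemma 7, $\Psi$ is $2\kappa$-Lipschitz in Frobenius norm on this ball. It thus has a fixed point there, and that point is a center.

For stability, suppose the first entry changes. Subtracting the two center equations gives
$$\sum_j\big[\phi(T_j-\mu')-\phi(T_j-\mu)\big]=\phi(T_1-\mu')-\phi(T_1+x-\mu').$$
All but at most $2\kappa r+1\le3\kappa r$ summands equal $\mu-\mu'$. Each remaining summand differs from $\mu-\mu'$ by at most $2\|\mu-\mu'\|$. The left side therefore has norm at least $(1-6\kappa)r\|\mu-\mu'\|$. Apply Lemma 7 to the right side, and use $(1-6\kappa)^{-1}\le1+\eta$. ∎

**Lemma 9 (Escaping the probes).** Let $x$ be the result of Step 1 for any fixed $g$. Set $a=k\eta^2/16$ and $t_0=(1+\eta)^4$. For $t\ge t_0$,
$$\Pr[N(x)>t]\le\exp\big(-a\max\{1,t/\tau^2\}\big).$$
Moreover, $N(x)\le t_0$ implies $\|x\|\le(1+\eta)^2$.

*Proof.* The function $u\mapsto N(ug)$ is continuous and nondecreasing on $[0,\infty)$. If it never exceeds $t$, the probability is zero. Otherwise choose $u_t$ with $N(u_tg)=t$, and set $a_l=\min\{u_t^2s_l(g)^2,\tau^2\}$. Then
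$$\sum_la_l=t,\qquad\sum_la_l^2\le t\min\{t,\tau^2\}.$$

By rotation invariance, $R^2=\sum_ls_l(g)^2V_l$ with independent $V_l\sim\chi_k^2/k$. If $N(x)>t$, the clipping weight exceeds $u_t$, and so
$$\sum_la_lV_l\le u_t^2R^2\le(1+\eta)^2\le(1-\eta/2)t.$$
Now apply (F4).

Finally, $t_0\le16<\tau^2$. Thus $N(x)\le t_0$ means that no singular value is truncated, and $N(x)=\|x\|^2$. ∎

**Lemma 10 (The release bit).** Let $q=e^{-\lambda}$ and $q'=e^{-\lambda'}$, where $|\log(\lambda'/\lambda)|\le\gamma$. Then
$$M_\alpha(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le e^{(\alpha-1)\eta},\qquad q^\alpha(q')^{1-\alpha}\le e^{-\lambda/2}.$$

*Proof.* Write $\lambda'=\lambda e^t$ and $z=(\alpha-1)(e^t-1)$. Then $|z|\le2(\alpha-1)\gamma\le1/2$. The identity $q^\alpha(q')^{1-\alpha}=e^{-\lambda(1-z)}$ proves the second claim.

The two Bernoulli variables are obtained by thresholding exponential variables of rates $\lambda$ and $\lambda'$ at 1. Direct integration shows that the exponential variables have moment
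$$\frac{e^{-(\alpha-1)t}}{1-z}\le e^{5(\alpha-1)\gamma}\le e^{(\alpha-1)\eta}.$$
Post-processing gives the first claim. ∎

### B.2 Proof of Proposition 3

**Privacy.** Take neighboring batches, in either order, and run them with the same $\Omega$ and the same microbatches. Let $x$ be the rescaled version of the differing gradient, and let $P$ be its projector.

Only one $T_j$ changes, by $\pm(I-P)x$. Hence $|F-F'|\le1$. Projection does not increase singular values, so $N((I-P)x)\le N(x)$. Define
$$\Delta=\begin{cases}\Delta_0,&N(x)\le t_0,\\18\sqrt{N(x)},&N(x)>t_0.\end{cases}$$

Condition on the shared randomness, and let $q,q'$ be the probabilities that $b=1$. The conditional Rényi moment of the pair $(b,y)$ is
$$M=(1-q)^\alpha(1-q')^{1-\alpha}+q^\alpha(q')^{1-\alpha}\exp\Big(\frac{\alpha(\alpha-1)\|\hat S-\hat S'\|^2}{2\sigma^2}\Big).$$

*Case 1: $F,F'\le\kappa r/2$.* The map $\operatorname{clip}_{4B}$ is 1-Lipschitz. The term $\operatorname{clip}_4(Px)$ vanishes in the vector case and has norm at most 4 in the matrix case. Lemmas 8 and 9 therefore give $\|\hat S-\hat S'\|\le\Delta$. By Lemma 10,
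$$M\le e^{(\alpha-1)\eta}e^{\alpha(\alpha-1)\Delta^2/(2\sigma^2)}.$$

*Case 2: one of $F,F'$ exceeds $\kappa r/2$.* Both then exceed $\kappa r/2-1$. Since $r\ge CL$, we have $B^{-3}e^{\gamma F}\ge B^3$. Also $\|\hat S-\hat S'\|\le8B$ and $\sigma\ge\eta$. By Lemma 10, for $B\ge C$,
$$M\le e^{(\alpha-1)\eta}+\exp\big(-B^3/2+32\alpha^2B^2/\eta^2\big)\le e^{(\alpha-1)\eta}+1/B.$$

It remains to average over the shared randomness. Put $\theta=162\alpha^2/\sigma^2$. For large $C$, the hypotheses give $\theta\tau^2\le a/4$ and $a\ge2$. Split the range of $N(x)$ into intervals of length $\tau^2$. Lemma 9 yields
$$\mathbb E\big[e^{\theta N(x)};\,N(x)>t_0\big]\le e^{\theta\tau^2-a}+\sum_{j\ge1}e^{(j+1)\theta\tau^2-ja}\le3e^{-a/2}.$$
By joint convexity and post-processing, the Rényi moment of the output is at most
$$e^{(\alpha-1)\eta}\Big(e^{\alpha(\alpha-1)\Delta_0^2/(2\sigma^2)}+3e^{-a/2}\Big)+\frac1B.$$
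For large $C$, the two error terms are absorbed by one further factor $e^{(\alpha-1)\eta}$. This proves part 1.

**Accuracy.** By Lemma 9, (F6) and a union bound, the following hold for all $i$ with probability $1-O(B^{-3})$:
$$\|x_i\|\le4,\qquad\|(I-P_i)x_i\|_{\rm op}\le4C_0\nu.$$
Fix such an $\Omega$, and let $\bar T=r^{-1}\sum_jT_j$. Then
$$T_j-\bar T=\sum_i\big(\mathbf 1\{i\in G_j\}-1/r\big)(I-P_i)x_i.$$
Apply (F5) with $K=4C_0\nu$ and $v=K^2B/r$. In the vector case, work in the span of the gradients, so that the dimensional factor is at most $B+1$. For large $C_1$, every $\|T_j-\bar T\|_{\rm op}$ is at most $\tau/8$ with probability $1-O(B^{-3})$.

On this event $F=0$, and $\bar T$ is a center, so $\mu=\bar T$. Neither clipping operation in Step 5 is active. Finally, $\Pr[b=0]\le B^{-3}$ when $F=0$. This proves part 2.

On a bounded batch, (F1) shows that $x_i=g_i$ for all $i$ with probability $1-O(B^{-3})$. We always have $\|b\hat S-S\|\le5B$, and the Gaussian noise is independent of $b\hat S$. Part 3 follows. ∎

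### B.3 Key Lemma for the Lower Bounds

**Lemma 11 (Masking).** Suppose a deterministic procedure makes boundedly many adaptive linear measurements of its input. For a transcript $\mathcal T$, let $\Pi_{\mathcal T}$ project onto the span of its measurement vectors. Let $Z$ be standard Gaussian, and let $Y$ be independent of $Z$ with $Y\overset d=-Y$. Suppose that
$$\mathbb E_Y\,e^{-\|\Pi_{\mathcal T}Y\|^2/2}\ge q\quad\text{for every transcript }\mathcal T.$$
Then, for every set $E$ of transcripts,
$$\Pr[\mathcal T(Z+Y)\in E]\ge q\Pr[\mathcal T(Z)\in E].$$

*Proof.* Orthonormalize the measurement vectors as they are chosen, omitting redundant ones. This preserves the information in the transcript. Call the resulting vectors $\psi_j$ and the answers $a_j$.

Fix a value of $Y$. Inductively, given the earlier answers, the unmeasured component of $Z$ remains standard Gaussian. On input $Z+Y$, the conditional law of $a_j$ is therefore $\mathcal N(\langle\psi_j,Y\rangle,1)$. The likelihood ratio of the transcript against input $Z$ is
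$$\exp\Big(\sum_ja_j\langle\psi_j,Y\rangle-\tfrac12\|\Pi_{\mathcal T}Y\|^2\Big).$$
Average over $Y$. By symmetry, the exponential of the linear term can be replaced by its hyperbolic cosine, which is at least 1. ∎

For randomized algorithms, we apply the lemma conditionally on their coins. We identify batches with elements of $\mathbb R^B\otimes\mathbb R^n$.

### B.4 Proof of Proposition 4

Set
$$\zeta^2=\frac{r+1}{B},\qquad\theta^2=\frac{\beta}{12\zeta^2},\qquad R=\frac{\theta}{2e}.$$
Suppose, for a contradiction, that $\Pr[\|y-S\|\le R]\ge1/2$ on every bounded batch. Append one backward pass with all weights equal to 1. The event $E=\{\|y-S\|\le R\}$ is then determined by the coins and the transcript.

**Reference batch.** Take $g_i=Z_i/(2\sqrt n)$ with independent standard Gaussian $Z_i$. By (F1), this batch is bounded with probability at least $1/2$. Hence $\Pr[E]\ge1/4$.

**Perturbed batch.** Replace $Z$ by $Z+Y$, where $Y=\theta\,e_I\otimes w$. Here $I$ is uniform in $[B]$ and $w$ is standard Gaussian.

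Fix a transcript. Let $V_i$ be the span of the individual measurements of $g_i$, and let $\Pi_0$ project onto $\bigoplus_ie_i\otimes V_i$. The backward passes add at most $(r+1)n$ measurements. Thus $\Pi_{\mathcal T}=\Pi_0+\Pi_1$, where $\Pi_1$ is an orthogonal projector of rank at most $(r+1)n$.

Some diagonal $n\times n$ block $H_i$ of $\Pi_1$ therefore has trace at most $n\zeta^2$. When $I=i$,
$$\|\Pi_{\mathcal T}Y\|^2=\theta^2\big(\|P_{V_i}w\|^2+w^\top H_iw\big).$$

By (F3), $\|P_{V_i}w\|^2\le K\zeta^2$ with probability at least $(\zeta/3)^K$. Conditional on this event, $\mathbb E[ww^\top]\preceq I_n$. Indeed, the component in $V_i$ stays isotropic and its second moment decreases, while the independent orthogonal component is unchanged. Markov's inequality then gives $w^\top H_iw\le2n\zeta^2$ with conditional probability at least $1/2$.

Since $K\le n$, these events imply $\|\Pi_{\mathcal T}Y\|^2\le3n\theta^2\zeta^2=\beta n/4$. By Lemma 11, the probability of $E$ on the perturbed batch is at least
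$$\frac1{8B}\Big(\frac\zeta3\Big)^Ke^{-\beta n/8}\ge e^{-\beta n/4}.$$
The last inequality uses $\zeta\ge B^{-1/2}$ and the hypothesis on $n$.

**Removing the record.** Now set gradient $I$ to zero, but keep as the target event the ball of radius $R$ around the perturbed sum
$$\frac{\sum_iZ_i+\theta w}{2\sqrt n}.$$
Conditional on $Z$ and $I$, the output is independent of $w$. By (F2) with $t=2R/\theta=1/e$, it lies in this ball with probability at most $e^{-n/2}$.

RDP now gives $e^{-\beta n/4}\le(e^\varepsilon e^{-n/2})^\beta$, that is, $n\le4\varepsilon$. This contradicts the hypothesis on $n$. ∎

### B.5 Proof of Proposition 5

Put $m=r+1$.

**Reference batch.** Take
$$g_i=\frac{\xi+Z_i}{4\sqrt n},$$
where $\xi,Z_1,\dots,Z_B$ are independent standard Gaussians. By (F1), with probability at least $1/2$ the batch is bounded and $\|\sum_iZ_i\|\le2\sqrt{nB}$.

Let $\hat y=4\sqrt n\,y/B$. If also $\|y-S\|\le B/64$, then
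$$\|\hat y-\xi\|\le\sqrt n/16+2\sqrt{n/B}\le\sqrt n/8.$$
So the event $E=\{\|\hat y-\xi\|\le\sqrt n/8\}$ has probability at least $1/4$. Conditional on $\xi$ and the coins, the queries are linear measurements of $Z$ up to known shifts, and the transcript determines $E$.

**Perturbed batch.** Let $\mathcal Z$ be the set of nonnegative vectors in $n^{-1}\mathbb Z^B$ with at most $m$ nonzero entries and sum at most $B$. Then
$$|\mathcal Z|\le(B(Bn+1))^m.$$
Replace $Z$ by $Z+Y$, where $Y=(\mathbf 1-z)\otimes w$. Here $z$ is uniform in $\mathcal Z$ and $w$ is standard Gaussian.

Fix a transcript. Let $W\subset\mathbb R^B$ be the span of its backward weights, and let $V\subset\mathbb R^n$ be the span of its forward directions. The measured subspace is $W\otimes\mathbb R^n+\mathbb R^B\otimes V$. Therefore
$$\|\Pi_{\mathcal T}Y\|^2=\|P_W(\mathbf 1-z)\|^2\|P_{V^\perp}w\|^2+\|\mathbf 1-z\|^2\|P_Vw\|^2.\tag{4}$$

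The point $P_W\mathbf 1/B$ is the average of the points $P_We_i$, which lie in a space of dimension at most $r$. By Carathéodory's theorem, it is a convex combination of at most $m$ of them. Thus $P_W\mathbf 1=P_Wz^*$ for some $z^*\ge0$ with sum $B$ and at most $m$ nonzero entries.

Round the entries of $z^*$ down to multiples of $1/n$. This produces an element $z\in\mathcal Z$ with
$$\|P_W(\mathbf 1-z)\|\le\sqrt m/n,\qquad\|\mathbf 1-z\|\le2B.$$
That element is drawn with probability $1/|\mathcal Z|$. Independently, by (F3) and Markov's inequality, the two events
$$\|P_Vw\|^2\le k/B^2,\qquad\|P_{V^\perp}w\|^2\le2n$$
hold together with probability at least $\frac12(3B)^{-k}$. In that case (4) is at most $2m+4k$.

By Lemma 11, the probability of $E$ on the perturbed batch is at least
$$\frac{e^{-m-2k}}{8|\mathcal Z|(3B)^k}\ge\exp\big(-C(m+k)\log(Bn)\big).$$

**Removing the records.** Set the at most $m$ gradients in the support of $z$ to zero. Every remaining gradient equals $(\xi+w+Z_i)/(4\sqrt n)$.

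Conditional on $\xi+w$, $Z$, $z$ and the coins, the output is fixed, whereas
$$\xi\sim\mathcal N\big((\xi+w)/2,\ I_n/2\big).$$
By (F2), $E$ now has probability at most $(\sqrt{2e}/8)^n\le e^{-n}$. Inequality (2) gives
$$-C(m+k)\log(Bn)\le m\varepsilon-n\beta^m,$$
which is the claim. ∎

### B.6 Proof of Main Theorems 1 and 2

**From Euclidean error to noise level.** Restrict the inputs to an $n$-dimensional subspace, and project the output onto it. This preserves privacy. If the noise level is at most $\sigma$, Markov's inequality gives $\|y-S\|\le\sigma\sqrt{2n}$ with probability at least $1/2$ on every bounded batch.

In the matrix case, use the subspace supported on an $s\times s$ block, so that $n=s^2$. A matrix probe then consists of $s$ scalar measurements per gradient. A shared matrix probe consists of $s$ forward probes.

**RDP lower bounds.** Apply Proposition 4 with $K=k$ and $n=\lceil Ck\log B\rceil$ for vectors. For matrices, use $s=\lceil Ck\log B\rceil$ and $K=ks$. In both cases $\sigma\sqrt{2n}\ge c\sqrt{B/r}$ when $r<B$.

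For the additive constant, compare the batch $(v,0,\dots,0)$, where $\|v\|=1$, with the zero batch. The event $\langle y,v\rangle>1/2$ has probability at least $1-4\sigma^2$ on the first and at most $4\sigma^2$ on the second. RDP forces $\sigma\ge c$. This also covers $r=B$.

**zCDP lower bounds.** For vectors, take $n=\lceil C(r^2+(r+k)\log B)\rceil$. For shared matrix probes, take $s=\lceil C(r+k\log B)\rceil$ and replace $k$ by $ks$ in (1). The required subspace exists in both cases, and $\log(Bn)=O(\log B)$. For large $C$, inequality (1) fails. Hence $\sigma\sqrt{2n}>B/64$.

**RDP upper bounds.** Apply Proposition 3 with $\eta=\min\{1,\varepsilon/4\}$ and
$$\sigma=C\big(1+\nu L\sqrt{B/(rk)}\big).$$
In the matrix case, run Algorithm 1 with $\lfloor k/2\rfloor$ columns.

**zCDP upper bounds.** We include the short analyses of the two known methods.

For microbatching, split the batch into $r$ groups of size at most $h=\lceil B/r\rceil$, and clip each group sum to norm $h$. The total is exact on bounded batches and has sensitivity at most $2h$. Gaussian noise with $\sigma=2h/\sqrt{2\rho}$ gives $\rho$-zCDP.

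For the zeroth-order method, draw standard Gaussian vectors $v_1,\dots,v_k$ and set $t=\sqrt{8\log B}$. Output
$$y=\frac1k\sum_jv_j\Big(\sum_i\operatorname{clip}_t\langle g_i,v_j\rangle+\omega_j\Big),\qquad\omega_j\sim\mathcal N\Big(0,\frac{kt^2}{2\rho}\Big).$$
Conditional on the $v_j$, the vector of clipped sums has sensitivity $t\sqrt k$, so the output is $\rho$-zCDP.

Without clipping, this estimator is unbiased on a bounded batch and has directional variance at most $2B^2/k+t^2/(2\rho)$. By Hölder's inequality, clipping changes any unit directional component by $O(Be^{-t^2/8})=O(1)$ in $L^2$. The noise level is thus $O(B/\sqrt k+\sqrt{\log B})$.

Both methods post-process Gaussian mechanisms, so both also satisfy Gaussian DP. ∎
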